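\documentclass[final,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Lc}{\Lambda_{\rm cal}}
\newcommand{\wc}{\omega_{\rm cal}}
\newcommand{\nuc}{\nu_{\rm cal}}
\newcommand{\ee}{\mathbf e}

\begin{document}

\begin{frontmatter}

\title{Same Boundary, Shorter Proof:\\
A Scalar Reduction for Periodic Implementation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Why can scheduled releases destabilize a feedback loop whose mean lag is held
fixed? Omelchenko studied this effect for a linearized mode of a strictly
antagonistic replicator--mutator model without hard lags. His theorem states
that partial releases with a sufficiently short period \(T\), mean-matched under
a uniform-phase convention, move the first gain boundary from \(\Lambda_0\) to
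\(\Lambda_0-\mathfrak cT^2+O(T^4)\), with an explicit \(\mathfrak c>0\). We give
an elementary proof of the full theorem. A release is a rank-one update, so the
Floquet multipliers solve a scalar equation. Three terms of the series for
\(1/(e^\zeta-1)\) give this equation to the required order. One phase inequality
then shows that the crossing is the first one, that it is simple, and that it is
directed outwards. No matrix logarithm, commutator expansion, or Routh--Hurwitz
test is needed.
\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

When two populations adapt to each other, the strategy mix that each intends to
use may differ from the mix it has deployed. The gap can be closed gradually, at
rate \(1/d\), or in steps, by removing a fixed fraction of it every \(T\) units
of time. The fraction can be chosen to give both rules the mean waiting time
\(d\). One would like to know whether they then tolerate the same interaction
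gain.

Omelchenko \cite[Theorem~4.2]{omelchenko} showed that they do not. For a
linearized mode under strict antagonism, with zero hard lags and small \(T\),
the periodic rule loses stability first, by an explicit margin of order \(T^2\).
His proof, the only earlier one known to us, takes the logarithm of a
symmetrized monodromy matrix and expands it by the Baker--Campbell--Hausdorff
formula. It then evaluates a \(4\times4\) determinant containing two double
commutators and continues the critical point in two unknowns. A separate
spectral persistence lemma, combined with the Routh--Hurwitz analysis of the
continuous model, excludes earlier crossings.

Our contribution is a shorter route to the same theorem. The continuous mode has
the characteristic equation \((1+dz)Q(z)+\kappa_Y\Lambda=0\), where \(Q\) is a
cubic and \(\Lambda\) is the gain. We show that, for bounded \(z\) and small
\(T\), the number \(e^{zT}\) is a Floquet multiplier exactly when
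\begin{equation}
 \Bigl(1+dz+\frac{T^2z^2}{12}\Bigr)Q(z)+O(T^4)=-\kappa_Y\Lambda,
\label{eq:intro}
\end{equation}
where the left side is even in \(T\) and does not depend on \(\Lambda\). On the
imaginary axis, its phase determines the critical frequency and its modulus
determines the critical gain.

The tools are classical. A single sampled loop is customarily described by a
scalar pulse transfer function \cite{jury}, and short-period expansions of such
functions have been used to locate their zeros \cite{astrom,hagiwara,blachuta}.
Solving for the gain along the stability boundary is Neimark's
\(D\)-decomposition; see \cite{gryazina}. Continuation of a Hopf boundary to
short sampling periods by the implicit function theorem appears in \cite{su}.
The phase--modulus description of the continuous boundary, and the use of a
logarithmic derivative to find the crossing direction, are already in
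\cite{omelchenko}. What we add is the direct derivation of \eqref{eq:intro},
which lets these scalar arguments be applied to the periodic system itself.

Section~\ref{sec:model} defines the system and states the reduction.
Section~\ref{sec:periodic} states the theorem, and Section~\ref{sec:disc}
discusses its scope. The two proofs are given in full in
Appendices~\ref{app:reduction} and~\ref{app:boundary}. They use no result from
the works cited above.

\section{Model and scalar reduction}
\label{sec:model}

Fix positive numbers \(\mu_X,\mu_Y,\kappa_Y,d\) and a gain \(\Lambda\ge0\). The
state \(w=(\alpha,\beta,\xi,\eta)^\top\) lists the perturbations of the two
intended portfolios and of the two deployed portfolios in one interaction mode.
It obeys \(\dot w=A_\Lambda w\) between the release times \(nT\) and jumps to
\(J_\varrho w\) at those times, where
\begin{equation}
 A_\Lambda=
 \begin{pmatrix}
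 -\mu_X&0&0&\sqrt\Lambda\\
 0&-\mu_Y&-\sqrt\Lambda&0\\
 0&0&0&0\\
 0&\kappa_Y&0&-\kappa_Y
 \end{pmatrix},
 \quad
 J_\varrho=
 \begin{pmatrix}
 1&0&0&0\\
 0&1&0&0\\
 \varrho&0&1-\varrho&0\\
 0&0&0&1
 \end{pmatrix}.
\label{eq:matrices}
\end{equation}
This is the periodic branch of \cite{omelchenko}, and we take it as the
definition of the system.

Suppose that a revision becomes eligible at a uniformly distributed phase and
is deployed at each later release with probability \(\varrho\). Its mean wait is
\(T/\varrho-T/2\). Mean matching therefore requires
\begin{equation}
 \frac T\varrho-\frac T2=d,
 \qquad\text{that is,}\qquad
 \varrho=\varrho_T=\frac{T}{d+T/2},\qquad 0<T<2d.
\label{eq:calibration}
\end{equation}
The Floquet multipliers are the eigenvalues of
\(M_\Lambda(T)=J_{\varrho_T}e^{A_\Lambda T}\). Write
\((r_0,r_1,r_2,r_3,r_4)=(0,\mu_Y,\kappa_Y,\mu_X,1/d)\), with repeated values
allowed, and put
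\[
 Q(z)=(z+r_1)(z+r_2)(z+r_3),\qquad D(z)=(1+dz)Q(z).
\]

\begin{proposition}[Scalar reduction]
\label{prop:reduction}
For every \(R>0\) there are \(T_1\in(0,2d)\) and a function \(D_T(z)\),
holomorphic in \((z,T)\) for \(|z|<R\), \(|T|<T_1\), with the following
properties. It is even in \(T\), real for real arguments, independent of
\(\Lambda\), and satisfies
\begin{equation}
 D_T(z)=D(z)+\frac{T^2}{12}z^2Q(z)+O(T^4).
\label{eq:DT}
\end{equation}
For \(0<T<T_1\), \(\Lambda\ge0\), and \(|z|<R\),
\begin{equation}
 \det\bigl(e^{zT}I-M_\Lambda(T)\bigr)
 =E_T(z)\bigl[D_T(z)+\kappa_Y\Lambda\bigr],
\label{eq:factorization}
\end{equation}
where \(E_T\) is holomorphic and has no zeros in \(|z|<R\).
\end{proposition}

Appendix~\ref{app:reduction} contains the proof.

\section{Mean-matched periodic deployment: the first gain boundary}
\label{sec:periodic}

The continuous comparison system replaces the releases by
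\(\dot\xi=(\alpha-\xi)/d\). Its characteristic equation is
\(D(z)+\kappa_Y\Lambda=0\). For real \(\omega\) we have
\(D(i\omega)=e^{g_0(\omega)+i\phi_0(\omega)}\), where
\[
 g_0(\omega)=\log d+\frac12\sum_{j=1}^4\log(r_j^2+\omega^2),
 \qquad
 \phi_0(\omega)=\sum_{j=1}^4\arctan\frac{\omega}{r_j}.
\]
The phase \(\phi_0\) is odd, has positive derivative, and has range
\((-2\pi,2\pi)\). Define \(\omega_0>0\) and \(\Lambda_0\) by
\begin{equation}
 \phi_0(\omega_0)=\pi,\qquad \Lambda_0=|D(i\omega_0)|/\kappa_Y.
\label{eq:continuous}
\end{equation}
Then \(\Lambda_0\) is the only nonnegative gain with a root on the imaginary
axis. Since all roots are negative at \(\Lambda=0\), the continuous system is
stable for \(0\le\Lambda<\Lambda_0\). We also need the positive constants
\begin{equation}
 a_0=\phi_0'(\omega_0)=\sum_{j=1}^4\frac{r_j}{r_j^2+\omega_0^2},
 \qquad
 b_0=\frac{g_0'(\omega_0)}{\omega_0}=\sum_{j=1}^4\frac1{r_j^2+\omega_0^2}.
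\label{eq:ab}
\end{equation}

\begin{theorem}[Omelchenko's boundary shift]
\label{thm:main}
Assume \eqref{eq:calibration} and fix any \(\overline\Lambda>\Lambda_0\). There
exist \(T_0>0\) and even real-analytic functions
\(\Lc:(-T_0,T_0)\to(0,\overline\Lambda)\) and \(\wc:(-T_0,T_0)\to(0,\infty)\)
such that the following hold whenever \(0<T<T_0\).
\begin{enumerate}
\item[(i)] If \(0\le\Lambda<\Lc(T)\), every multiplier has modulus less than
one.
\item[(ii)] If \(\Lambda=\Lc(T)\), the numbers \(e^{\pm i\wc(T)T}\) are distinct,
algebraically simple multipliers, and the other two multipliers have modulus
less than one. As \(\Lambda\) increases, the critical pair leaves the unit disk
with positive radial speed.
\item[(iii)] If \(\Lc(T)<\Lambda\le\overline\Lambda\), some multiplier has
modulus greater than one.
\end{enumerate}
The two functions have the expansions
\begin{equation}
 \Lc(T)=\Lambda_0-\mathfrak cT^2+O(T^4),\qquad
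 \wc(T)=\omega_0+\nuc T^2+O(T^4),
\label{eq:expansions}
\end{equation}
with
\begin{equation}
\begin{aligned}
 \nuc&=-\frac{d\omega_0^3}{12(1+d^2\omega_0^2)a_0}<0,\\
 \mathfrak c&=\frac{\Lambda_0\omega_0^2}{12(1+d^2\omega_0^2)}
 \left(1+\frac{d\omega_0^2b_0}{a_0}\right)>0.
\end{aligned}
\label{eq:coefficients}
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:boundary}. The statement contains every
assertion of \cite[Theorem~4.2]{omelchenko}. There, instability is stated for
gains just above \(\Lc(T)\). Part (iii) extends this to any prescribed
\(\overline\Lambda\), with \(T_0\) depending on \(\overline\Lambda\). In
particular, for small \(T>0\), every gain in \((\Lc(T),\Lambda_0)\) makes the
continuous system stable and the periodic system unstable.

When \(\mu_X=\mu_Y=\kappa_Y=d=1\), we have \(\omega_0=1\), \(\Lambda_0=4\), and
\(a_0=b_0=2\). Hence \(\mathfrak c=1/3\) and \(\nuc=-1/48\).

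\section{Discussion}
\label{sec:disc}

The form of the result can be read from the series
\(1/(e^\zeta-1)=1/\zeta-1/2+\zeta/12+\cdots\). The pole supplies the feedback
through the three continuous stages. The constant term combines with the release
fraction to give the mean wait \(T/\varrho-T/2\). The linear term produces the
correction \(T^2z^2/12\) in \eqref{eq:intro}. Apart from its constant term the
series is odd, which is why the boundary is even in \(T\). At the critical
frequency the correction increases the phase of \(D\) and decreases its modulus,
and both changes lower the critical gain.

Like the original theorem, the result concerns the linear branch
\eqref{eq:matrices} and sufficiently short periods. We make no claim about hard
lags, long periods, or the nonlinear dynamics beyond the boundary.

\appendix
\renewcommand{\thesection}{\Alph{section}}

\section{Scalar reduction: proof details}
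\label{app:reduction}

\begin{proof}[Proof of Proposition~\ref{prop:reduction}]
First let \(\Lambda>0\). The substitution
\[
 (\xi,\beta,\eta,\alpha)
 =\bigl(v_0,\,-\sqrt\Lambda\,v_1,\,-\kappa_Y\sqrt\Lambda\,v_2,\,
 -\kappa_Y\Lambda v_3\bigr)
\]
turns the flow into the cascade
\[
 \dot v_0=0,\qquad \dot v_j=v_{j-1}-r_jv_j\quad(j=1,2,3).
\]
Write this as \(\dot v=Cv\), where \(C\) is lower triangular and independent of
\(\Lambda\). In the coordinate basis \(\ee_0,\dots,\ee_3\), the release matrix
becomes \(I-\varrho\,\ee_0c^\top\) with \(c=\ee_0+\kappa_Y\Lambda\ee_3\).

Put \(Z=zI-C\), and choose \(T_1\in(0,2d)\) with \(T_1(R+\|C\|)<\pi\), so that
\(\|TZ\|<\pi\) in the operator norm. For \(0<T<T_1\) and \(zQ(z)\ne0\), both
\(Z\) and \(e^{TZ}-I\) are invertible. The matrix \(e^{zT}I-M_\Lambda(T)\) is
similar to \((e^{TZ}-I+\varrho\,\ee_0c^\top)e^{TC}\). The rank-one identity
\(\det(X+uc^\top)=(1+c^\top X^{-1}u)\det X\) therefore gives
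\begin{equation}
 \det\bigl(e^{zT}I-M_\Lambda(T)\bigr)
 =\frac\varrho T
 \left[\frac T\varrho+c^\top T(e^{TZ}-I)^{-1}\ee_0\right]
 \prod_{j=0}^3\bigl(e^{zT}-e^{-r_jT}\bigr).
\label{eq:rank-one}
\end{equation}

The function \(1/(e^\zeta-1)+1/2=\frac12\coth(\zeta/2)\) is odd, with Laurent
series \(1/\zeta+\zeta/12+\cdots\) in \(0<|\zeta|<2\pi\). Thus
\[
 T(e^{TZ}-I)^{-1}=Z^{-1}-\frac T2I+\frac{T^2}{12}Z+T^4S(z,T).
\]
Here the matrix \(S\) is bounded and holomorphic on all of \(|z|<R\),
\(|T|<T_1\). It is even in \(T\), real for real arguments, and independent of
\(\Lambda\). Forward substitution in \(Zv=\ee_0\) gives \(v_0=1/z\) and
\(v_3=1/(zQ)\), while \(Z\ee_0=z\ee_0-\ee_1\). Hence
\[
 c^\top Z^{-1}\ee_0=\frac{Q+\kappa_Y\Lambda}{zQ},\qquad
 c^\top\ee_0=1,\qquad c^\top Z\ee_0=z.
\]
Since \(T/\varrho-T/2=d\), the bracket in \eqref{eq:rank-one} equals
\((U+\kappa_Y\Lambda V)/(zQ)\), where
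\[
 U=D+\frac{T^2}{12}z^2Q+T^4zQS_{00},\qquad V=1+T^4zQS_{30}.
\]
Decrease \(T_1\) until \(|V-1|\le1/2\), and set
\[
 D_T=\frac UV,\qquad
 E_T=\frac\varrho T\,V\prod_{j=0}^3\frac{e^{zT}-e^{-r_jT}}{z+r_j}.
\]
Then \(D_T\) has the stated properties. Each quotient in \(E_T\) extends
holomorphically without zeros, because \(T|z+r_j|<\pi\). Equation
\eqref{eq:rank-one} is now \eqref{eq:factorization}, which extends by continuity
to the zeros of \(zQ(z)\) and to \(\Lambda=0\).
\end{proof}

\section{First gain boundary: proof details}
\label{app:boundary}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{The only critical gain.}
Since \(\varrho_T\le T/d\), there is \(K>0\) such that
\(\|M_\Lambda(T)-I\|\le KT\) for \(0\le\Lambda\le\overline\Lambda\) and
\(0<T<2d\). A multiplier \(e^{i\omega T}\) with \(-\pi\le\omega T\le\pi\) then
satisfies \(\frac2\pi|\omega|T\le|e^{i\omega T}-1|\le KT\). It is therefore
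enough to consider \(|\omega|\le\Omega:=\omega_0+2K\). Apply
Proposition~\ref{prop:reduction} with \(R=2\Omega\). From now on \(T\) is real
and small; in particular, \(\Omega|T|<\pi\).

By \eqref{eq:DT}, uniformly on \([-\Omega,\Omega]\),
\[
 \frac{D_T(i\omega)}{D(i\omega)}=1-\frac{\omega^2T^2}{12(1+id\omega)}+O(T^4).
\]
Taking the principal logarithm of this ratio gives
\(D_T(i\omega)=e^{g_T(\omega)+i\phi_T(\omega)}\), with
\begin{equation}
\begin{aligned}
 g_T(\omega)&=g_0(\omega)-\frac{\omega^2T^2}{12(1+d^2\omega^2)}+O(T^4),\\
 \phi_T(\omega)&=\phi_0(\omega)+\frac{d\omega^3T^2}{12(1+d^2\omega^2)}+O(T^4).
\end{aligned}
\label{eq:polar}
\end{equation}
Both functions are real-analytic in \((\omega,T)\) and even in \(T\). In
\(\omega\), \(g_T\) is even and \(\phi_T\) is odd. The inequalities
\begin{equation}
 \phi_T'(\omega)>0,\qquad |\phi_T(\omega)|<2\pi\qquad(|\omega|\le\Omega)
\label{eq:monotone}
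\end{equation}
hold at \(T=0\), and hence for all small \(T\). The implicit function theorem
gives an analytic solution \(\wc(T)\in(0,\Omega)\) of \(\phi_T(\omega)=\pi\)
with \(\wc(0)=\omega_0\). By monotonicity this solution is unique, so it is even
in \(T\). Define the even analytic function
\begin{equation}
 \Lc(T)=\kappa_Y^{-1}\exp g_T\bigl(\wc(T)\bigr).
\label{eq:Lcal}
\end{equation}
It equals \(\Lambda_0\) at \(T=0\), so it is less than \(\overline\Lambda\) for
small \(T\). On \([-\Omega,\Omega]\), the value \(D_T(i\omega)\) is never zero,
and by \eqref{eq:monotone} it is a negative real number only at \(\pm\wc\). For
\(T>0\), equation \eqref{eq:factorization} now shows that \(\Lc\) is the only
gain in \([0,\overline\Lambda]\) with a multiplier on the unit circle. At that
gain the unit multipliers are exactly \(e^{\pm i\wc T}\), and they are distinct
because \(0<\wc T<\pi\).

\emph{The crossing.}
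Differentiating \(D_T(i\omega)=e^{g_T+i\phi_T}\) in \(\omega\) gives
\[
 \Psi:=\frac{D_T'(i\wc)}{D_T(i\wc)}=\phi_T'(\wc)-ig_T'(\wc),
 \qquad \operatorname{Re}\Psi>0.
\]
Thus \(i\wc\) is a simple zero of \(D_T+\kappa_Y\Lc\). By
\eqref{eq:factorization}, the multiplier \(e^{i\wc T}\) is algebraically simple,
and so is its conjugate. The zero continues to a root \(z(\Lambda)\) of
\(D_T+\kappa_Y\Lambda\), with
\[
 z'(\Lc)=-\frac{\kappa_Y}{D_T'(i\wc)}=\frac1{\Lc\Psi}.
\]
This has positive real part, so the pair crosses outwards with positive radial
speed.

The spectral radius of \(M_\Lambda(T)\) is continuous in \(\Lambda\) and differs
from one on \([0,\overline\Lambda]\setminus\{\Lc\}\). It is less than one at
\(\Lambda=0\), where the matrix is triangular with eigenvalues \(1-\varrho_T\)
and \(e^{-r_jT}\), \(j=1,2,3\). It exceeds one just above \(\Lc\). This proves
(i) and (iii). By continuity it equals one at \(\Lc\), so the two remaining
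multipliers, which are not on the circle, lie inside it. This completes (ii).

\emph{The coefficients.}
Evenness and analyticity give expansions of the form \eqref{eq:expansions}.
Compare the coefficients of \(T^2\) in \(\phi_T(\wc)=\pi\) and in the logarithm
of \eqref{eq:Lcal}. By \eqref{eq:ab} and \eqref{eq:polar},
\[
 a_0\nuc+\frac{d\omega_0^3}{12(1+d^2\omega_0^2)}=0,\qquad
 -\frac{\mathfrak c}{\Lambda_0}
 =\omega_0b_0\nuc-\frac{\omega_0^2}{12(1+d^2\omega_0^2)}.
\]
These two equations give \eqref{eq:coefficients}.
\end{proof}

\begin{thebibliography}{9}

\bibitem{omelchenko}
A.~Omelchenko, Same mean lag, different stability: periodic implementation in
adaptive competition, arXiv:2607.00227 (2026).

\bibitem{jury}
E.~I.~Jury, Sampled-Data Control Systems, Wiley, New York, 1958.

\bibitem{astrom}
K.~J.~\AA str\"om, P.~Hagander, J.~Sternby, Zeros of sampled systems,
Automatica 20 (1984) 31--38.

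\bibitem{hagiwara}
T.~Hagiwara, Analytic study on the intrinsic zeros of sampled-data systems,
IEEE Trans. Automat. Control 41 (1996) 261--263.

\bibitem{blachuta}
M.~J.~B\l achuta, On zeros of pulse transfer functions, IEEE Trans. Automat.
Control 44 (1999) 1229--1234.

\bibitem{gryazina}
E.~N.~Gryazina, B.~T.~Polyak, A.~A.~Tremba, \(D\)-decomposition technique
state-of-the-art, Avtomat. i Telemekh. (2008), no.~12, 3--40.

\bibitem{su}
H.~Su, J.~Xu, Time-delayed sampled-data feedback control of differential
systems undergoing Hopf bifurcation, Int. J. Bifurcation Chaos 31 (2021).

\end{thebibliography}

\end{document}
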